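# Spectral Clustering Oracles Beyond the Birthday Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral clustering oracle preprocesses a well-clusterable graph into a small data structure and then answers WhichCluster$(G,x)$ queries by probing the adjacency lists. In all previous oracles, the space $S$ and the query time $T$ satisfy $S\cdot T=\widetilde\Omega(n)$, as the birthday paradox suggests. Shen, Zhu, Peng and Huang recently extended this trade-off to $S\ll\sqrt n$ and gave evidence that it is tight.

We show that it can be improved by a polynomial factor at every polynomial space bound. Consider regular graphs with fixed adjacency lists and a constant number of balanced clusters, each of constant inner conductance and of outer conductance at most a sufficiently small $\varepsilon$. Up to factors $n^{O(\varepsilon)}\,\mathrm{poly}(\log n)$, we obtain $T=(n/S)^{7/8}$ for $S\ge n^{1/3}$ and $T=n/S^{5/4}$ for $S\le n^{1/3}$. In particular, space and query time can both be $\widetilde O(n^{7/15+O(\varepsilon)})$, polynomially below $\sqrt n$, after $\widetilde O(n^{13/15+O(\varepsilon)})$ preprocessing time. The space bound includes all working memory and random seeds. The proof stores random walk probabilities in Hellman tables, for a function that is itself evaluated by a precomputed collision search.

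## 1 Introduction

Graph clustering asks for a partition of the vertices into well-connected groups with few edges between them. On a massive graph, one may need the groups of only a few vertices, and may have room for only a small summary. *Spectral clustering oracles* (Peng, 2020; Gluch et al., 2021; Shen and Peng, 2023) are designed for this situation. An oracle builds a data structure $\mathcal D$ in sublinear time. It then uses $\mathcal D$ and a few probes to the graph to report the cluster of any given vertex.

The known oracles compare two collections of random walks. About $S$ walks start at reference vertices, about $T$ walks start at the query vertex, and common endpoints reveal the cluster. The endpoints are spread over about $n$ vertices, so this needs $S\cdot T\gtrsim n$. Gluch et al. (2021) attained this curve for $S\ge\sqrt n$. Shen, Zhu, Peng and Huang (2026) attained it for $S\le\sqrt n$ by processing walks in batches. They also proved $S\cdot T=\Omega(n)$ for distinguishing one cluster from two using random walk queries, which suggests that the curve is optimal. This leaves a basic question:

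> *Is $S\cdot T\approx n$ the right trade-off for clustering oracles in the adjacency list model? In particular, must either the space or the query time be at least $\sqrt n$?*

We answer both parts in the negative, even when the outer conductance is a small constant.

### 1.1 Basic definitions

Let $G=(V,E)$ be a $d$-regular graph with $V=[n]$ and $d\le n$. Graphs of maximum degree $d$ are handled as usual by adding self-loops.

**Definition 1.1 (Conductance).** For nonempty $C\subseteq V$, let
$$\phi_{\rm out}(C)=\frac{|E(C,V\setminus C)|}{d|C|},\qquad \phi_{\rm in}(C)=\min_{A\subseteq C,\ 0<|A|\le |C|/2}\frac{|E(A,C\setminus A)|}{d|A|}.$$

**Definition 1.2 (Clusterable graph).** The graph $G$ is *$(k,\varphi,\varepsilon)$-clusterable* if $V$ has a partition $C_1,\dots,C_k$ with $\phi_{\rm in}(C_i)\ge\varphi$, $\phi_{\rm out}(C_i)\le\varepsilon$ and $\gamma n/k\le|C_i|\le n/(\gamma k)$ for all $i$. Here $\gamma\in(0,1]$ is a fixed constant.

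Algorithms know $n,d,k,\varphi,\varepsilon,\gamma$ and can read the $i$-th neighbor of any vertex in constant time. The lists are read-only, so a repeated probe returns the same neighbor, both in preprocessing and at query time. We rely on this property. (For constant $d$, it can be enforced by sorting each list when it is read.) *Space* counts the data structure, all stored random bits, and the working memory of both phases.

### 1.2 Main results

For an integer trade-off parameter $1\le M\le n$, define the *gain*
$$\Gamma=\Gamma(M)=\min\{M^{1/4},\,(n/M)^{1/8}\}.$$

**Theorem 1.1 (Main result for constant $k$ and $\varphi$; full statement in Theorem 4.1).** *Let $k$ and $\varphi$ be constants, and let $\varepsilon$ be at most a sufficiently small constant. For every $1\le M\le n$, there is a clustering oracle for $d$-regular $(k,\varphi,\varepsilon)$-clusterable graphs that:*

- *uses $\widetilde O(n^{O(\varepsilon)}M)$ bits of space and $\widetilde O(n^{1+O(\varepsilon)}/\Gamma^2)$ preprocessing time;*
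- *answers each WhichCluster query in $\widetilde O(n^{1+O(\varepsilon)}/(M\Gamma))$ time;*
- *with high probability, misclassifies $O(\varepsilon n)$ vertices.*

Taking $M=n^{7/15}$ gives $\Gamma=n^{1/15}$ and the following consequence.

**Corollary 1.2.** *For constant $k$ and $\varphi$ there is a constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, the oracle can be run with space $O(n^{0.47})$, query time $O(n^{0.47})$ and preprocessing time $O(n^{0.87})$.*

**Table 1.** Trade-offs for constant $k$ and $\varphi$. Factors $n^{O(\varepsilon)}\mathrm{poly}(\log n/\varepsilon)$ are omitted.

| Work | Space | Query time |
|---|---|---|
| Peng (2020), for $\varepsilon=O(1/\log n)$ | $\sqrt n$ | $\sqrt n$ |
| Gluch et al. (2021); Shen and Peng (2023) | $M\ge\sqrt n$ | $n/M$ |
| Shen et al. (2026) | $M\le\sqrt n$ | $n/M$ |
| **Theorem 1.1** | $M\ge n^{1/3}$ | $(n/M)^{7/8}$ |
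| **Theorem 1.1** | $M\le n^{1/3}$ | $n/M^{5/4}$ |

The improvement already holds for the *spectral dot product oracle* underlying the earlier trade-offs, with the same accuracy (Theorem 3.1). Its cost is preprocessing time, which for $M\ge\sqrt n$ exceeds that of Gluch et al. We do not claim that the exponent $7/8$ is optimal.

There is no conflict with the lower bound of Shen et al. (2026). That bound concerns algorithms that receive fresh walk endpoints, and it charges their entire running time. Our queries replay walks that were examined during preprocessing.

### 1.3 Technical overview

Let $P$ be the transition matrix of a lazy walk of logarithmic length. On a graph as in Theorem 1.1, all entries of $P$ are $O(1/n)$. Clustering reduces to estimating $nP^3(x,s)$ for a query $x$ and a few fixed vertices $s$. This quantity is the average of $\psi(w)=nP^2(w,s)$ over the endpoint $w$ of a walk from $x$.

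**An implicit table.** Suppose we could store $\psi$ at $aM$ pseudorandom *anchor* vertices in space $M$. A query would reach an anchor after $n/(aM)$ walks, gaining a factor $a$. To achieve this, we construct a function $g$ whose image contains each anchor $w$ with probability proportional to $\psi(w)$. Hellman tables of size $M$ then test membership in the image using about $a^2$ evaluations of $g$.

The obvious $g$ runs walks from $s$ until one ends at an anchor. An evaluation then costs $n/(aM)$, and a query costs $an/M$, which is worse than before. We therefore need to generate anchors related to $s$ much faster than a walk can hit one.

**Generating anchors by collisions.** Define a random map $\Phi$ on the vertices. Depending on a hash of $z$, the value $\Phi(z)$ is the endpoint of a walk either from $s$ or from a random anchor $w$. A collision between the two kinds of walk selects $w$ with probability proportional to $\psi(w)$.

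We precompute $M$ orbits of $\Phi$ of length $t$, called *trunks*, and keep only their ends. To evaluate $g$, we start new orbits, called *twigs*, until one runs into a trunk within its first $\ell$ steps. A trial costs $O(t)$ steps and succeeds with probability about $Mt\ell/n$. An evaluation thus costs about $n/(M\ell)$.

**Balancing the parameters.** Long twigs merge with each other and keep finding the same collisions. Twigs of length $\ell$ find about $Mt/\ell$ different ones, so we need $t\ge a\ell$. The query time is about
$$\frac n{aM}+a^2\cdot\frac n{M\ell},$$
so we take $\ell=a^3$ and $t=a^4$. Trunks remain mostly disjoint when $Mt^2\lesssim n$, and the hash seed fits in memory when $t\le M$. These two constraints give $a\approx\Gamma$.

An orbit of $\Phi$ is not a path in $G$. Each collision uses only two short walks, which is why constant outer conductance causes no difficulty.

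### 1.4 Related work

**Clustering oracles.** The use of walk collisions goes back to expansion testing (Goldreich and Ron, 2011) and clusterability testing (Czumaj et al., 2015; Chiplunkar et al., 2018). Gluch et al. (2021) introduced the dot product oracle. Kapralov, Kochetkova and Wrzos-Kaminska (2026) obtained query time about $\sqrt{n/k}$ with space about $\sqrt{nk}$, and sketched a trade-off whose product is about $n$ for every $k$. We improve the exponent of $n$, but have a polynomial overhead in $k$. Kapralov and Kochetkova (2026) handle arbitrary noise without preprocessing, in time about the square root of the cluster size.

**Time–memory trade-offs.** Our outer layer is the table of Hellman (1980), analyzed in the manner of Fiat and Naor (1999). Biryukov, Shamir and Wagner (2000) had the idea of restricting such tables to recognizable outputs that can be generated quickly. Finding collisions between two functions by iterating a mixture of them is due to van Oorschot and Wiener (1999). Precomputed orbits appear in discrete logarithm algorithms (Bernstein and Lange, 2013), and Dinur and Leurent (2014) studied the limited diversity of collisions found by long orbits. Function inversion has also improved other data structures (Golovnev et al., 2020; McCauley, 2024). Our contribution is the nesting of the two layers, together with an analysis showing that it preserves walk probabilities on worst-case graphs.

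## 2 Preliminaries

Let $L$ be the normalized Laplacian of $G$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$. Let $W=I-L/2$ be the lazy walk matrix. A start vertex and a string in $[2d]^\tau$ determine a lazy walk of length $\tau$, and a uniform string gives a random walk.

Let $U\in\mathbb R^{n\times k}$ have as columns orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. The *spectral embedding* of $x$ is $f_x=U^T\mathbf 1_x$. Norms are Euclidean or spectral unless marked otherwise, and $\widetilde O$ hides factors $\mathrm{poly}(\log n)$.

We use Cheeger's inequality also in its standard local form: if $v\ge0$ and every nonempty subset of the support of $v$ has outer conductance at least $\varphi$, then $v^TLv\ge\frac{\varphi^2}2\|v\|^2$.

**Lemma 2.1 (Chiplunkar et al., 2018; Gluch et al., 2021).** *A $(k,\varphi,\varepsilon)$-clusterable graph has $\lambda_k\le2\varepsilon$ and $\lambda_{k+1}\ge\varphi^2/2$.*

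The next lemma uses the spectral profile argument of Goel, Montenegro and Tetali (2006).

**Lemma 2.2.** *Let $G$ be $(k,\varphi,\varepsilon)$-clusterable, and put $\tau=2\lceil4\ln n/\varphi^2\rceil$ and $K=5k/\gamma$. Then every entry of $W^\tau$ is at most $K/n$.*

*Proof.* Let $y$ be a probability vector, $\theta=2k/(\gamma n)$, and $v=\max(y-\theta,0)$ coordinatewise. The support of $v$ has at most $\gamma n/(2k)$ vertices. Each of its subsets occupies at most half of every cluster, and so has outer conductance at least $\varphi$. Since $v(x)^2\ge y(x)^2-2\theta y(x)$,
$$y^TLy\ge v^TLv\ge\tfrac{\varphi^2}2(\|y\|^2-2\theta).$$
Also $\|Wy\|^2\le y^TWy$, and hence $\|Wy\|^2-2\theta\le(1-\varphi^2/4)(\|y\|^2-2\theta)$. Iterating gives $\|W^{\tau/2}\mathbf 1_x\|^2\le2\theta+1/n\le K/n$. Cauchy–Schwarz finishes the proof. ∎

We implement random functions by bucket splitting, in the style of Dietzfelbinger and Meyer auf der Heide (1990).

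**Lemma 2.3.** *Let $R=R_1\times\dots\times R_j$ with $j\le n$, and suppose $|Z|$, all $|R_i|$ and $N$ are $n^{O(1)}$. There is a random function $h:Z\to R$, stored in $\widetilde O(Nj)$ bits and evaluated in $\widetilde O(j)$ time, with the following property. Every event decided by at most $N$ adaptive evaluations has probability within $n^{-20}$ of its probability under a uniformly random function.*

We call such a function an *$N$-query hash*.

*Proof.* First let $j=1$. Embed $Z$ in a finite field of sufficiently large polynomial size, whose elements we also view as integers. Choose independent random polynomials $h_0,\dots,h_N$ of degree less than $r=\Theta(\log n)$, and put $h'(z)=h_{1+(h_0(z)\bmod N)}(z)$.

Fix $N$ distinct inputs. The probability that $r$ of them use the same polynomial is at most $N\binom Nr(2/N)^r\le n^{-22}$. Outside this event, which depends only on $h_0$, their values are independent and uniform. So every transcript of an adaptive algorithm has at least $1-n^{-22}$ times its ideal probability, and the total variation distance is at most $n^{-22}$. Reducing modulo $|R_1|$ adds at most $n^{-22}$. For general $j$, use independent copies and replace them one at a time. ∎

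## 3 Dot product oracle beyond the birthday bound

**Theorem 3.1.** *Let $G$ be $d$-regular and $(k,\varphi,\varepsilon)$-clusterable with $\varepsilon/\varphi^2\le1/10$. Let $\xi\in(0,1)$, $1\le M\le n$, and $\Lambda=kn^{\varepsilon/\varphi^2}\log n/(\xi\varphi)$. There is a randomized data structure that computes a vector $\hat z_x$ from any $x\in V$, such that with probability at least $1-n^{-100}$,*
$$|\langle\hat z_x,\hat z_y\rangle-\langle f_x,f_y\rangle|\le\xi/n\qquad\text{for all }x,y\in V.$$
*Up to factors $\Lambda^{O(1)}$, it uses space $M$, preprocessing time $n/\Gamma^2$ and query time $n/(M\Gamma)$. Queries use no further randomness.*

The main step is the following theorem, which does not assume clusterability.

**Theorem 3.2.** *Let $G$ be $d$-regular, and let $\tau,K\ge1$ be given such that all entries of $P=W^\tau$ are at most $K/n$. Let $s\in V$, $\sigma\in(0,1)$ and $1\le M\le n$. There is a randomized data structure that, with probability at least $1-n^{-200}$, returns $nP^3(x,s)$ within additive error $\sigma$ for every $x\in V$. Up to factors $(K\tau\log n/\sigma)^{O(1)}$, it uses space $M$, preprocessing time $n/\Gamma^2$ and query time $n/(M\Gamma)$. Queries use no further randomness.*

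### 3.1 The walk probability oracle

We may assume that $n$ is large and that $K\tau\log n/\sigma\le n^{1/10}$. Otherwise the stated bounds allow us to compute and store the whole column of $P^3$.

**Parameters.** Put $\delta=\sigma/(600K^4)$, so that $\delta\ge n^{-1/2}$. Define
$$m=8\min\{M,\lfloor\delta n/8\rfloor\},\qquad a=\left\lfloor\min\{(m/8)^{1/4},(\delta n/m)^{1/8}\}\right\rfloor\ge1,$$
$$t=a^4,\qquad \ell=a^3,\qquad u=am,\qquad p=mt\ell/n.$$
Then $m$ and $a$ equal $M$ and $\Gamma$ up to factors $\delta^{-O(1)}$, and
$$mt^2\le\delta n,\qquad p\le\delta,\qquad 8a^2\le u\le\delta n,\qquad \ell^2/n=p/u.\tag{1}$$
Let $q$ be the power of two with $n\le q<2n$. Put $B=\lceil\delta/p\rceil$ and $D=\lceil\delta q/u\rceil$. Both $\eta=Bp$ and $\zeta=Du/q$ lie in $[\delta,2\delta]$.

The oracle consists of independent copies of a structure that returns one bit for each $x$. We describe one copy.

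**Anchors.** Identify the field $\mathbb F_q$ with $[q]$, and choose a uniformly random affine permutation $\pi$ of it. For $i\in[u]$, the anchor $w_i$ is $\pi(i)$ if $\pi(i)\in V$, and is $s$ otherwise. A vertex $y$ is *marked* if $\pi^{-1}(y)\in[u]$. Each vertex is marked with probability $u/q$. Two distinct vertices are both marked with probability at most $(u/q)^2$.

**The map $\Phi$.** Let $Z$ be the disjoint union of $V$, a set of $m$ *trunk roots*, and a set of $uB$ *twig roots*. The twig roots are divided into $u$ ordered blocks of size $B$. Each $z\in Z$ receives a tag and a value $\Phi(z)\in V$:

| $\mathrm{tag}(z)$ | Probability | Distribution of $\Phi(z)$ |
|---|---|---|
| $\star$ | $1/3$ | $P(s,\cdot)$ |
| $i\in[u]$ | $1/(3u)$ each | $P(w_i,\cdot)$ |
| $\circ$ | $1/3$ | uniform on $V$ |

The random choices at $z$ are read from a $4t$-query hash $Z\to[3u]\times[n]\times[2d]^\tau$. Evaluating $\Phi$ therefore takes at most one walk. For a root $c$, write $c_0=c$ and $c_{j+1}=\Phi(c_j)$. An orbit never returns to a root, since $\Phi$ takes values in $V$.

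Let $0\le\alpha<t$ and $0\le\beta<\ell$. A twig $b$ *joins* a trunk $c$ at $(\alpha,\beta)$ if
$$c_1,\dots,c_t,b_1,\dots,b_\beta\text{ are distinct}\qquad\text{and}\qquad b_{\beta+1}=c_{\alpha+1}.$$
This event depends only on $\Phi$. For given $b$ and $c$, it holds for at most one pair $(\alpha,\beta)$. The join *has label* $i\in[u]$ if $\mathrm{tag}(b_\beta)=i$ and $\mathrm{tag}(c_\alpha)=\star$.

Preprocessing stores the $m$ pairs $(c_t,c)$ in sorted order.

> **Algorithm 1: Trial$(b)$**
> 1. Compute $b_1,\dots,b_{2t}$.
> 2. Unless exactly one trunk root $c$ has $c_t$ in this list, return $\bot$.
> 3. Recompute $c_1,\dots,c_t$. If $b$ joins $c$ with some label $i$, return $i$. Otherwise return $\bot$.

**The function $g$.** For $j\in[u]$, run Trial on the roots of block $j$ in order. Let $g(j)$ be the first answer other than $\bot$, or $u+j$ if there is none. This defines $g:[u]\to[2u]$. Its values are recomputed whenever they are needed.

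**Hellman tables.** Preprocessing builds $\lceil66a\ln n\rceil$ independent tables. Each has $m'=\lfloor u/(8a^2)\rfloor$ new roots. It also has its own $3a$-query hash $h$, which maps these roots and the elements of $[2u]$ into $[u]$. For a root $e$, put $e_0=e$ and $e_{j+1}=g(h(e_j))$. The table stores the pairs $(e_a,e)$ in sorted order.

> **Algorithm 2: InImage$(i)$**
> 1. For each table, with hash $h$:
>    - Compute $y_0=i$ and $y_j=g(h(y_{j-1}))$ for $1\le j<a$.
>    - If exactly one root $e$ has $e_a\in\{y_0,\dots,y_{a-1}\}$, recompute $e_1,\dots,e_a$, and return $1$ if $i$ is among them.
> 2. Return $0$.

Finally, each copy stores a $2$-query hash $[D]\to[2d]^\tau$, which specifies $D$ walks from any vertex. The permutation $\pi$ and all the hashes are independent.

> **Algorithm 3: Bit$(x)$**
> 1. Run the $D$ walks from $x$, one at a time.
> 2. If exactly one walk ends at a marked vertex $y$, return InImage$(\pi^{-1}(y))$. Otherwise return $0$.

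The estimate of $nP^3(x,s)$ is $9/(\eta\zeta)$ times the average of Bit$(x)$ over $\Theta(\delta^{-4}\sigma^{-2}\log n)$ copies.

### 3.2 Analysis of the walk probability oracle

Write $\psi(w)=nP^2(w,s)$, so that $0\le\psi(w)\le K$. In Lemmas 3.3–3.5, the permutation $\pi$ is arbitrary and fixed.

The first lemma shows that a trial selects anchors in proportion to $\psi$. It also shows that two trials are nearly as unlikely to agree as independent samples would be.

**Lemma 3.3.** *For $i\in[u]$ and distinct twig roots $b,b'$:*

1. $\big|\Pr[\mathrm{Trial}(b)=i]-p\,\psi(w_i)/(9u)\big|\le K^2\delta p/u$;
2. $\Pr[\mathrm{Trial}(b)=i,\ \mathrm{Trial}(b')\ne\bot]\le4K^3p^2/u$;
3. $\Pr[\mathrm{Trial}(b)=\mathrm{Trial}(b')=i]\le5K^4p^2/u^2$.

*Proof.* First suppose that the pairs $(\mathrm{tag}(z),\Phi(z))$ are fully independent. The common distribution $\mu$ of the values $\Phi(z)$ satisfies $1/(3n)\le\mu(v)\le K/n$. Conditioned on all of $\Phi$, the tags remain independent, and
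$$\Pr[\mathrm{tag}(z)=i\mid\Phi]=\frac{P(w_i,\Phi(z))}{3u\,\mu(\Phi(z))}\le\frac Ku.\tag{2}$$

We also need an exposure bound. Suppose we have revealed the values and tags along initial segments of some orbits. Let $X\subseteq V$ be determined by this information, and suppose that no vertex outside $X$ has been revealed to map into $X$. Then, for a new root $z$, the conditional probability satisfies
$$\Pr[\{z_1,\dots,z_j\}\cap X\ne\emptyset]\le j|X|K/n.\tag{3}$$
Indeed, the first step into $X$ must leave a point whose value was revealed neither beforehand nor earlier on the new orbit. Each such step is a fresh sample from $\mu$.

**Item 1.** Let $J=J(c,\alpha,\beta)$ be the event that $b$ joins $c$ at $(\alpha,\beta)$. Let $J^i$ be the event that it does so with label $i$. There are $mt\ell=pn$ triples $(c,\alpha,\beta)$.

Specify $v=c_{\alpha+1}$ and the other $t+\beta-1$ vertices among $c_1,\dots,c_t,b_1,\dots,b_\beta$, all distinct. The probability that $J^i$ occurs with these vertices is
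$$\frac{P(s,v)}3\cdot\frac{P(w_i,v)}{3u}\cdot\prod_{\text{other vertices }v'}\mu(v').$$
Since $P$ is symmetric, the product of the first two factors sums over $v$ to $p_i=\psi(w_i)/(9un)$. The probability that $t+\beta-1$ independent samples from $\mu$ contain a repetition or contain $v$ is at most $2t^2K/n\le2K\delta$. Hence
$$(1-2K\delta)\,p_i\le\Pr[J^i]\le p_i.$$
The same calculation without tags gives
$$\Pr[J]\le\|\mu\|^2\le K/n.\tag{4}$$
Trial$(b)=i$ implies one of the events $J^i$, so it has probability at most $pn\cdot p_i$.

For the lower bound, call $J^i$ *undisturbed* if no other trunk $c'_1,\dots,c'_t$ meets $X=\{c_1,\dots,c_t,b_1,\dots,b_{2t}\}$. By (3), given $J^i$, a disturbance has probability at most $3mt^2K/n\le3K\delta$.

If $J^i$ occurs undisturbed, then $c_t=b_{\beta+t-\alpha}$, and no other trunk end appears among $b_1,\dots,b_{2t}$. So Trial$(b)=i$. Also $b$ joins no other trunk, so the undisturbed events are disjoint. Therefore
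$$\Pr[\mathrm{Trial}(b)=i]\ge(1-5K\delta)\,pn\cdot p_i.$$
This proves Item 1 with error at most $\frac59K^2\delta p/u$.

**Item 2.** Fix $(c,\alpha,\beta)$ and a trunk root $c'$, possibly equal to $c$. Reveal the two trunks and $b_1,\dots,b_{\beta+1}$, which together have at most $3t$ vertices. If $b'$ joins $c'$, it meets these vertices within $\ell$ steps. By (3) and (4),
$$\sum_{c,\alpha,\beta,c'}\Pr[J\text{ and }b'\text{ joins }c']\le pn\cdot\frac Kn\cdot m\cdot\frac{3t\ell K}n=3K^2p^2.\tag{5}$$
These events depend only on $\Phi$. By (2), also requiring $\mathrm{tag}(b_\beta)=i$ contributes a factor $K/u$. The resulting bound is $3K^3p^2/u$.

**Item 3.** If both trials return $i$, then some $J(c,\alpha,\beta)$ holds, $b'$ joins some $c'$ at some $(\alpha',\beta')$, and both $b_\beta$ and $b'_{\beta'}$ have tag $i$. By (2) and (5), the case $b_\beta\ne b'_{\beta'}$ has probability at most $3K^2p^2(K/u)^2$.

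If $b_\beta=b'_{\beta'}$, this point is not a root. So $b'$ meets $X=\{b_1,\dots,b_\beta\}$ within $\ell$ steps. Reveal only $c_1,\dots,c_t$ and $b_1,\dots,b_{\beta+1}$. Under $J$, no vertex outside $X$ has been revealed to map into $X$, so (3) applies. By (2), (4) and the last identity in (1), this case has probability at most
$$pn\cdot\frac Kn\cdot\frac{\ell^2K}n\cdot\frac Ku=\frac{K^3p^2}{u^2}.$$
The two cases total at most $4K^4p^2/u^2$.

**Replacing the random function.** Each estimate above comes from an inequality between indicators that holds for every choice of values and tags. For the lower bound in Item 1, that inequality is
$$\mathbf 1[\mathrm{Trial}(b)=i]\ge\sum_{c,\alpha,\beta}\Big(\mathbf 1[J^i]-\sum_{c'\ne c}\mathbf 1[J^i\text{ and trunk }c'\text{ meets }X]\Big).$$
The others are union bounds. Each inequality involves at most $2n^2$ events, and each event is decided by at most $4t$ evaluations. By Lemma 2.3, using the hash changes each bound by at most $n^{-17}$. The slack in the stated constants absorbs this, since $p/u\ge1/n$ and $\delta\ge n^{-1/2}$. ∎

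Next we describe the image of $g$. Let $N_i=|g^{-1}(i)|$. Call $g$ *sparse* if at most $u$ ordered pairs $j\ne j'$ satisfy $g(j)=g(j')$.

**Lemma 3.4.** *For every $i\in[u]$,*
$$\frac{\eta\psi(w_i)}9-15K^4\eta^2\le\Pr[N_i=1\text{ and }g\text{ is sparse}]\le\Pr[N_i\ge1]\le\frac{\eta\psi(w_i)}9+K^2\eta^2.$$

*Proof.* Recall that $Bp=\eta\ge\delta$. The upper bound is Item 1 of Lemma 3.3, summed over all $uB$ twigs.

A block has value $i$ whenever one of its trials returns $i$ and the rest return $\bot$. Items 1 and 2 therefore give
$$\mathbb E N_i\ge\eta\psi(w_i)/9-K^2\eta^2-4K^3\eta^2.$$
Item 3 gives $\mathbb E[N_i(N_i-1)]\le5K^4\eta^2$. Values above $u$ are never repeated. So, summing over $i\in[u]$ and applying Markov's inequality, $g$ fails to be sparse with probability at most $5K^4\eta^2$. The lower bound now follows from $\mathbf 1[N_i=1]\ge N_i-N_i(N_i-1)$. ∎

**Lemma 3.5.** *Fix $g$ and $i\in[u]$. If $N_i=0$, then InImage$(i)=0$. If $N_i=1$ and $g$ is sparse, then InImage$(i)=1$ with probability at least $1-n^{-2}$.*

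*Proof.* The algorithm returns $1$ only after computing $i$ as a value of $g$. This proves the first claim.

For the second, consider one table, initially with a fully random $h$. The values of $g\circ h$ are independent with distribution $\nu(y)=|g^{-1}(y)|/u$. The hypotheses give $\nu(i)=1/u$ and $\|\nu\|^2\le2/u$.

For a root $e$ and $1\le j\le a$, let $A$ be the event that $e_1,\dots,e_{2a}$ are distinct and $e_j=i$. Summing over sequences of distinct values, as in Lemma 3.3, gives
$$\Pr[A]\ge\frac1u\left(1-\binom{2a}2\frac2u\right)\ge\frac1u\left(1-\frac{4a^2}u\right).$$
Let $e'$ be another root. By the argument for (3), the probability that $A$ holds and $e'_1,\dots,e'_a$ meets $e_1,\dots,e_{2a}$ is at most
$$\mathbb E\Big[\mathbf 1_A\cdot a\sum_{r=1}^{2a}\nu(e_r)\Big]\le\nu(i)\cdot a\big(\nu(i)+(2a-1)\|\nu\|^2\big)\le\frac{4a^2}{u^2}.$$
Thus, with probability at least $(1-4m'a^2/u)/u\ge1/(2u)$, the event $A$ holds and no other chain meets $e_1,\dots,e_{2a}$. In that case the query visits $e_j,\dots,e_{j+a-1}$, finds exactly the root $e$, and returns $1$.

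These successful events are disjoint for different pairs $(e,j)$. Hence one table succeeds with probability at least $m'a/(2u)\ge1/(32a)$.

The calculation uses at most $n^2$ events, each decided by $3a$ evaluations of $h$. With the actual hash, the probability is therefore at least $1/(33a)$. All the tables fail with probability at most $n^{-2}$. ∎

The table hashes are independent of $g$. So Lemmas 3.4 and 3.5 imply that, for every fixed $\pi$,
$$\big|\Pr[\mathrm{InImage}(i)=1]-\eta\psi(w_i)/9\big|\le16K^4\eta^2.\tag{6}$$

**Lemma 3.6.** *For every $x\in V$, $\ \big|\frac9{\eta\zeta}\Pr[\mathrm{Bit}(x)=1]-nP^3(x,s)\big|\le\sigma/2$.*

*Proof.* Let $y_1,\dots,y_D$ be the walk endpoints. Let $H$ count the indices $j$ for which $y_j$ is marked, and let $\Psi$ be the sum of $\psi(y_j)$ over those indices. The endpoints are independent of $\pi$, so $\mathbb EH=\zeta$. Up to errors of at most $n^{-17}$ from the $2$-query hash,
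$$\mathbb E\Psi=\zeta\sum_yP(x,y)\psi(y)=\zeta\,nP^3(x,s),$$
$$\mathbb E[H(H-1)]\le D^2\left(\frac{u^2}{q^2}+\frac Kn\cdot\frac uq\right)\le3K\zeta^2.$$
Conditioning on $\pi$ and the endpoints, (6) gives
$$\Big|\Pr[\mathrm{Bit}(x)=1]-\frac\eta9\,\mathbb E[\Psi\mathbf 1_{H=1}]\Big|\le16K^4\eta^2\zeta.$$
Finally, $0\le\Psi-\Psi\mathbf 1_{H=1}\le KH(H-1)$. After scaling by $9/(\eta\zeta)$, the total error is at most
$$144K^4\eta+3K^2\zeta+n^{-15}\le300K^4\delta=\sigma/2.\qquad∎$$

*Proof of Theorem 3.2.* **Correctness.** For fixed $x$, the copies return independent, identically distributed bits, and $9/(\eta\zeta)\le9/\delta^2$. By Lemma 3.6 and Hoeffding's inequality, $\Theta(\delta^{-4}\sigma^{-2}\log n)$ copies give error at most $\sigma$ with probability at least $1-n^{-201}$. Take a union bound over $x$.

**Space.** One copy stores $m$ trunk ends and $\widetilde O(t\tau)$ seed bits for $\pi$, $\Phi$ and the query walks. Its tables and their hashes take $\widetilde O(a(m'+a))$ bits. The working memory of Algorithms 1–3 is $\widetilde O(t+\tau)$. Since $a^2\le t\le m$ and $am'\le m$, the total is $\widetilde O(m\tau)$. The same bound holds in preprocessing, where orbits are computed one at a time.

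**Runtime.** An evaluation of $g$ takes time $\widetilde O(Bt\tau)$, and $Bt\le t/p=n/(ma^3)$. A query runs $D\le n/(ma)$ walks and evaluates $g$ at most $\widetilde O(a^2)$ times. Its worst-case cost per copy is therefore $\widetilde O(\tau n/(ma))$.

Preprocessing runs at most $mt\le n/a^4$ walks for the trunks. It evaluates $g$ at most $\widetilde O(a^2m')=\widetilde O(am)$ times for the tables. Its cost per copy is therefore $\widetilde O(\tau n/a^2)$.

Multiplying by the number of copies, and replacing $m,a$ by $M,\Gamma$, gives the stated bounds. ∎

### 3.3 From walk probabilities to dot products

Like Gluch et al. (2021), we use a small random set of vertices to undo the scaling that the walk applies to the top eigenvectors. Regularizing the inverse keeps the perturbation analysis short.

*Proof of Theorem 3.1.* Take $\tau$ and $K$ from Lemma 2.2, and let $Q=W^{3\tau}$. For a sufficiently large constant $C$, put
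$$\kappa=(1-\varepsilon)^{3\tau},\qquad\omega=\frac{\xi\kappa}{CK},\qquad\rho=\omega\kappa,\qquad\sigma=\frac{\omega\rho}2,\qquad r=\left\lceil C\Big(\frac{kK}{\kappa\omega}\Big)^2\ln n\right\rceil.$$
Since $\kappa\ge e^{-6\varepsilon\tau}$, all of $K,\tau,r,1/\sigma$ are $\Lambda^{O(1)}$. We may assume $r\le n$ and $\sigma\ge n^{-5}$. Otherwise $n=\Lambda^{O(1)}$, and the embedding can be computed directly.

**The algorithm.** Sample independent uniform vertices $s_1,\dots,s_r$. For each $s_j$, build the oracle of Theorem 3.2, and let $E_j(x)$ be its estimate of $nQ(x,s_j)$. Define
$$\hat A(i,j)=\frac{E_j(s_i)}r,\qquad \hat h_x(j)=\frac{E_j(x)}{\sqrt{nr}},\qquad \hat z_x=(\hat A+\rho I)^{-1}\hat h_x.$$
The inverse is computed in preprocessing, using $r^2$ queries. All the linear algebra takes $\Lambda^{O(1)}$ time and space. The initial queries cost $\Lambda^{O(1)}n/(M\Gamma)$, which is within the preprocessing bound because $\Gamma\le M$. The remaining resource bounds follow from Theorem 3.2.

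**Correctness.** Let $\Sigma$ be the diagonal matrix of the $k$ largest eigenvalues of $Q$. By Lemma 2.1, they lie in $[\kappa,1]$, and $Q-U\Sigma U^T$ is positive semidefinite with norm at most $n^{-6}$. In particular, $\kappa\|f_x\|^2\le Q(x,x)\le K/n$. So $\|f_x\|\le F$ for all $x$, where $F=\sqrt{K/(\kappa n)}$.

Let $Y\in\mathbb R^{r\times k}$ have rows $\sqrt{n/r}\,f_{s_j}^T$. Then $Y^TY$ is an average of $r$ independent matrices with mean $I$ and entries bounded by $K/\kappa$ in absolute value. Apply Hoeffding's inequality to each entry with error $\omega/k$. With probability at least $1-n^{-100}$, we have $\|Y^TY-I\|\le\omega$ and all $r$ oracles are correct. Assume these events.

Put $A=Y\Sigma Y^T$ and $h_x=Y\Sigma f_x$. Each $E_j(x)$ is within $2\sigma=\omega\rho$ of $n f_x^T\Sigma f_{s_j}$. Hence
$$\|\hat A-A\|\le\omega\rho,\qquad\|\hat h_x-h_x\|\le\omega\rho/\sqrt n\le\omega\rho F.$$
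Let $N=Y^TY+\rho\Sigma^{-1}$, so that $\|N-I\|\le2\omega$. Since $(A+\rho I)Y=Y\Sigma N$, the vector $z_x=YN^{-1}f_x$ solves $(A+\rho I)z_x=h_x$. Moreover, $\|z_x\|\le2F$ and
$$\langle z_x,z_y\rangle=f_x^TN^{-1}Y^TYN^{-1}f_y=\langle f_x,f_y\rangle\pm O(\omega F^2).$$
As $A$ is positive semidefinite, $\hat A+\rho I$ is invertible and its inverse has norm at most $2/\rho$. The identity
$$(\hat A+\rho I)(\hat z_x-z_x)=(\hat h_x-h_x)-(\hat A-A)z_x$$
now gives $\|\hat z_x-z_x\|\le6\omega F$. Every dot product thus has error $O(\omega F^2)=O(\xi/(Cn))$, which is at most $\xi/n$ for large $C$. ∎

## 4 Spectral clustering oracles beyond the birthday bound

We now prove the main result. Theorem 1.1 is its special case with constant $k$ and $\varphi$.

**Theorem 4.1.** *Let $G$ be $d$-regular and $(k,\varphi,\varepsilon)$-clusterable, with $\varepsilon\le\gamma^2\varphi^2/(36000k)$. Let $1\le M\le n$. There is a clustering oracle that, up to factors $n^{O(\varepsilon/\varphi^2)}(k\log n/\varphi)^{O(1)}$:*

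- *uses $M$ bits of space and $n/\Gamma^2$ preprocessing time;*
- *answers each WhichCluster query in $n/(M\Gamma)$ time, without further randomness.*

*With probability at least $1-2n^{-100}$, its answers agree with $C_1,\dots,C_k$, after renaming the clusters, on all but at most $3600\,\varepsilon n/(\gamma\varphi^2)$ vertices.*

**The algorithm.** As in Shen and Peng (2023), we find the clusters in a small sample and compare the query with them. Build the oracle of Theorem 3.1 with $\xi=\gamma/3600$. Put $\Delta=\frac1{30}\sqrt{\gamma k/n}$ and $\hat d(x,y)=\|\hat z_x-\hat z_y\|$.

Sample $\Theta(k^2\gamma^{-2}\log n)$ independent uniform vertices. Call a sampled vertex *dense* if at least a $\gamma/(2k)$ fraction of the sample is within $\hat d$-distance $3\Delta$ of it. Greedily choose a maximal set of dense vertices whose pairwise $\hat d$-distances exceed $15\Delta$. Store these *representatives* together with their vectors. WhichCluster$(G,x)$ computes $\hat z_x$ and returns the index of the nearest representative, breaking ties by index.

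*Proof of Theorem 4.1.* **Space and runtime.** Preprocessing makes $O(k^2\log n)$ calls to the oracle of Theorem 3.1, and a query makes one. The bounds follow from that theorem.

**Correctness.** Assume that the dot product oracle is correct. Squared distances then have error at most $4\xi/n\le\Delta^2$, so
$$\big|\hat d(x,y)-\|f_x-f_y\|\big|\le\Delta\qquad\text{for all }x,y\in V.\tag{7}$$

We first recall why the embedding concentrates around $k$ points (cf. Peng, Sun and Zanetti, 2017). Let $X$ be the matrix with columns $\chi_i=\mathbf 1_{C_i}/\sqrt{|C_i|}$. Since $\chi_i^TL\chi_i\le\varepsilon$, Lemma 2.1 gives $\|(I-UU^T)\chi_i\|^2\le2\varepsilon/\varphi^2$. The singular values $\sigma_j\in[0,1]$ of $X^TU$ therefore satisfy $\sum_j(1-\sigma_j^2)\le2k\varepsilon/\varphi^2$. For an orthogonal polar factor $O$ of $X^TU$,
$$\|U-XO\|_F^2=2\sum_j(1-\sigma_j)\le4k\varepsilon/\varphi^2.\tag{8}$$
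All rows of $XO$ indexed by $C_i$ equal one vector $\bar f_i$. These vectors are orthogonal, with $\|\bar f_i\|^2=1/|C_i|$. Hence they are at distance at least $30\Delta$ from one another.

Call $x\in C_i$ *central* if $\|f_x-\bar f_i\|\le\Delta$. By (8), the number of noncentral vertices is at most
$$\frac{4k\varepsilon}{\varphi^2\Delta^2}=\frac{3600\,\varepsilon n}{\gamma\varphi^2}\le\frac{\gamma n}{10k}.\tag{9}$$
By Hoeffding's inequality and a union bound, the following hold with probability at least $1-n^{-100}$:

- The sample contains a central vertex of every cluster.
- For every $v\in V$, the fractions of the sample and of $V$ that lie within $\hat d$-distance $3\Delta$ of $v$ differ by at most $\gamma/(10k)$.

Each cluster has at least $0.9\gamma n/k$ central vertices, and by (7) they are within $\hat d$-distance $3\Delta$ of one another. So every sampled central vertex is dense.

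Conversely, a dense vertex $v$ has at least $0.4\gamma n/k$ vertices within $\hat d$-distance $3\Delta$. By (9), one of them is central. Hence $\|f_v-\bar f_i\|\le5\Delta$ for some $i$, and this $i$ is unique.

Two dense vertices with the same $i$ have $\hat d$-distance at most $11\Delta$. Two with different $i$ have $\hat d$-distance at least $19\Delta$. The algorithm therefore picks exactly one representative $v_i$ for each $i$.

A central vertex $x\in C_i$ has $\hat d(x,v_i)\le7\Delta$, and $\hat d(x,v_j)\ge23\Delta$ for $j\ne i$. It is thus classified correctly, and (9) bounds the number of remaining vertices. ∎

**Remark 4.2.** The clustering procedure of Gluch et al. (2021) tolerates $\varepsilon\ll\varphi^3/\log k$, at the price of preprocessing time exponential in $\mathrm{poly}(k/\varepsilon)$. It accesses the embedding only through approximate dot products. Theorem 3.1 can therefore be substituted into it, in the way that Shen et al. (2026, Appendix B) substitute their own oracle.
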